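# Exponential decay is minimax optimal against persistent principals in probabilistic trust models

Claude

*Autonomous unpublished manuscript*

**Keywords:** Computational trust; Hidden Markov Models; Decay principle; Beta distribution; Minimax estimation

**Abstract.** Experience-based trust systems commonly discount past interactions exponentially. We prove that this is exactly optimal in the worst case over a natural class of principals: the finite ergodic Hidden Markov Models, with any number of states, whose outcome distribution has autocorrelation at least $\rho^k$ at every lag $k$. For two outcomes and $1/\sqrt2\le\rho<1$, the least worst-case steady-state mean squared error of any algorithm is $\sqrt{1-\rho^2}/(8\rho)$. It is attained by the Beta model with decay factor $\rho-\sqrt{1-\rho^2}$ and an explicit prior. We give the solution for all $0<\rho<1$ and any finite number of outcomes. If the autocorrelation bound is placed instead on the predictive probability, which admits principals that react to their own outcomes, the guarantee worsens by at most a factor of two. For two outcomes and $\rho\to1$, no algorithm avoids that factor.

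## 1. Introduction

An *experience-based* trust system predicts the outcome of the next interaction with a principal from the outcomes of earlier ones. In the *Beta model* [12] the prediction is a ratio of counts of successes and failures, and the Dirichlet model [11] does the same for more outcomes. Both are Bayesian answers to the assumption that the principal never changes. Since principals do change, practical systems multiply the counts by a factor $r<1$ after each interaction [2,12]. This is *exponential decay*.

ElSalamouny, Krukow and Sassone [5] asked in which circumstances this device is optimal. They described changing principals by Hidden Markov Models (HMMs), and computed the steady-state mean squared error of the Beta model with decay on a given ergodic HMM. Their formula compares decay factors on a known principal, but it does not compare decay with other algorithms. They found the choice of factor to be very sensitive, and advocated replacing decay by inference in HMMs. That programme was taken up in [6], and optimal rates for learning to predict HMMs with a bounded number of states are now known [8].

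Two classical lines of work come close to their question. For a principal that does not change, Hodges and Lehmann [10] and Steinhaus [21] showed that the Beta and Dirichlet rules with a suitable prior are exactly minimax. For a changing signal, Muth [17] and Kalman [13] identified covariances for which exponential weights give the best *linear* estimate, and robust filtering treats classes of covariances [14]. With additive noise such results extend to all estimators, because Gaussian processes have linear conditional expectations. Probabilities and discrete outcomes cannot be Gaussian, so that argument is not available here. Indeed, for the standard model of a drifting probability, the Wright–Fisher diffusion, the posterior is a growing mixture of beta distributions [4].

Discounted conjugate updates have also been obtained by postulating how the posterior evolves between observations [9,20], and they satisfy redundancy bounds against piecewise stationary sources [16]. None of these results shows that decay is the best possible algorithm for a class of principals.

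*Original contribution of the paper.* Call a principal $\rho$-*persistent* if the distribution from which it draws its outcomes has autocorrelation at least $\rho^k$ at each lag $k$. Using the model and the error function of [5], we solve the minimax problem over all $\rho$-persistent ergodic HMMs (Theorem 2). With two outcomes and $\rho\ge1/\sqrt2$, the solution is the Beta model with

$$
\text{decay } r=\rho-\sqrt{1-\rho^2},\qquad \text{prior count } \alpha=\frac1{2\,(1+\rho+\sqrt{1-\rho^2})}.
$$

No algorithm has a smaller worst-case error, even if it is told the true HMM. Among algorithms with fading memory the optimal steady-state rule is unique.

The usual prior count $\alpha=1$ is also exactly minimax, for every $r$, over an explicit smaller class (Theorem 1). For weakly stationary principals we solve the problem at every finite history length, which extends the Hodges–Lehmann theorem to changing behaviour (Theorem 3). Finally, we bound the cost of strategic behaviour by a factor of two, and prove this factor sharp for two outcomes as $\rho\to1$ (Theorem 4).

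*Structure of the paper.* Sections 2 and 3 fix the algorithms and the principals. Section 4 bounds the error of decay from above. Section 5 constructs the principals used in the lower bounds, by means of an identity of Pitman and Yor. Section 6 proves optimality, and Section 7 treats strategic principals.

## 2. Dirichlet distributions and exponential decay

Let $O$ be a set of $d\ge2$ outcomes, $\Delta$ the simplex of distributions on $O$, and $u$ the uniform distribution. We identify each outcome with a vertex of $\Delta$, and put

$$
\langle x,y\rangle=\tfrac12\sum_{o\in O}x_oy_o,\qquad |x|^2=\langle x,x\rangle,\qquad D=\frac{d-1}{2d}.
$$

For $O=\{\mathsf s,\mathsf f\}$ we have $D=1/4$, and $|x-y|^2$ is the squared difference of the success probabilities. Every vertex is at squared distance $D$ from $u$. Hence an outcome $X$ with law $y$ satisfies

$$
\mathbf E|X-y|^2=D-|y-u|^2. \tag{1}
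$$

Write $\Gamma(a)$ for the gamma law of shape $a$ and scale one. If $G_o\sim\Gamma(a_o)$ are independent, their sum has law $\Gamma(\sum a_o)$ and is independent of the normalised vector. The law of that vector is the Dirichlet distribution $\mathrm{Dir}(a)$, which is a beta distribution when $d=2$.

If $y\sim\mathrm{Dir}(a)$ and $X$ is drawn from $y$, the posterior of $y$ is $\mathrm{Dir}(a+X)$. If $y\sim\mathrm{Dir}(Mp)$ with $p\in\Delta$, then $\mathbf Ey=p$, and the usual variance formula gives

$$
M\,\mathbf E|y-p|^2=D-\mathbf E|y-u|^2. \tag{2}
$$

For $0\le r<1$ and $\alpha>0$, the *decay rule* maps a history $h=X_1\cdots X_\ell$ to the distribution

$$
B_{r,\alpha}(o\mid h)=\frac{\alpha+m_o}{d\alpha+\sum_{o'}m_{o'}},\qquad m=\sum_{j=0}^{\ell-1}r^jX_{\ell-j}, \tag{3}
$$

where $0^0=1$. The rule studied in [5] has $d=2$ and $\alpha=1$. With $(r,\alpha)$ we associate the numbers

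$$
b=\Big(d\alpha+\frac1{1-r}\Big)^{-1},\qquad \rho=r+b,\qquad \tau=\sqrt{1-\rho^2}. \tag{4}
$$

Since $0<b<1-r$, we have $0<\rho<1$. As the history grows, (3) converges uniformly to the steady-state rule

$$
p_t=u+b\sum_{j\ge0}r^j(X_{t-j}-u),\qquad\text{for which}\qquad p_{t+1}=rp_t+bX_{t+1}+(1-\rho)u. \tag{5}
$$

## 3. Hidden Markov Models and persistence

**Definition 1** (*Hidden Markov Model*). An HMM $\lambda$ consists of a finite set of states $Q$, a stochastic matrix $A$ on $Q$, and a map $\Theta:Q\to\Delta$. The states $q_t$ form a Markov chain with matrix $A$. Given the states, the outcomes $X_t$ are independent, and $X_t$ has law $\theta_t=\Theta(q_t)$.

As in [5], all our HMMs are ergodic and stationary. We index time by the integers. The *real predictive distribution* is

$$
\sigma_t=(A\Theta)(q_t)=\mathbf E[\,\theta_{t+1}\mid q_{\le t},X_{\le t}\,].
$$

**Definition 2** (*Estimation Error*). A trust algorithm is any function $p$ from finite histories to $\Delta$. Its errors on $\lambda$ are

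$$
\mathit{Error}_\ell(\lambda,p)=\mathbf E|p(X_1\cdots X_\ell)-\sigma_\ell|^2,\qquad \mathit{Error}(\lambda,p)=\limsup_{\ell\to\infty}\mathit{Error}_\ell(\lambda,p). \tag{6}
$$

For two outcomes this is the error function of [5]. By convexity, randomised algorithms would gain nothing.

An algorithm has *fading memory* if its values on longer and longer suffixes of an infinite past converge uniformly. The limit is a continuous function of the past, which we call its *steady-state rule*. Finite buffers, linear decay and exponential decay all have fading memory.

**Definition 3** (*Persistence*). A stationary process $(y_t)$ in $\Delta$ with mean $\mu$ is $\rho$-*persistent* if

$$
\mathbf E\langle y_0-\mu,y_k-\mu\rangle\ \ge\ \rho^k\,\mathbf E|y_0-\mu|^2\qquad\text{for all }k\ge1.
$$

Its *spread* is $\mathbf E|y_0-u|^2\in[0,D]$. We use three classes of HMMs, none of which restricts the number of states:

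- $\mathcal P(\rho)$, in which $(\theta_t)$ is $\rho$-persistent;
- $\mathcal P(\rho,v)$, in which $(\theta_t)$ is $\rho$-persistent and has spread at most $v$;
- $\mathcal S(\rho)$, in which $(\sigma_t)$ is $\rho$-persistent.

**Example 1.** Suppose $A$ is reversible and every state has stability $A_{qq}\ge(1+\rho)/2$. Then all eigenvalues of $A$ are at least $\rho$, and the spectral theorem gives $\lambda\in\mathcal P(\rho)$ for every $\Theta$. The four-state model of [5] with stability $1/4<s<1$ lies in $\mathcal P((4s-1)/3)$. Stability is not necessary for persistence: a principal may change state at every step, provided that $\theta_t$ moves in small increments. □

## 4. Estimation error of the decay rule

Fix $(r,\alpha)$ and the numbers (4). The following identity separates the effect of change from the effect of sampling noise.

**Lemma 1.** *Let $(y_t,X_t)$ be stationary, and suppose that $X_{t+1}$ has conditional law $y_t$ given $y_{\le t}$ and $X_{\le t}$. Put $C_k=\mathbf E\langle y_0-u,y_k-u\rangle$. Then $p_0-y_0=W-U$, where*

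$$
U=(y_0-u)-b\sum_{j\ge1}r^{j-1}(y_{-j}-u),\qquad W=b\sum_{j\ge0}r^j(X_{-j}-y_{-j-1}),
$$

*and*

$$
(1-r^2)\big(\mathbf E|U|^2+\mathbf E|W|^2\big)=\tau^2C_0+b^2(D-C_0)-2b(1-r\rho)\sum_{k\ge1}r^{k-1}(C_k-\rho^kC_0). \tag{7}
$$

*If $X_{t+1}$ also has conditional law $y_t$ given the whole sequence $y$, then $\mathbf E\langle U,W\rangle=0$.*

**Proof.** The decomposition follows from (5). The terms of $W$ are martingale differences, so (1) gives $(1-r^2)\mathbf E|W|^2=b^2(D-C_0)$. Expanding the square,

$$
\mathbf E|U|^2=C_0-2b\sum_{k\ge1}r^{k-1}C_k+\frac{b^2}{1-r^2}\Big(C_0+2\sum_{k\ge1}r^kC_k\Big).
$$

Since $1-r^2-br=1-r\rho$, this reads

$$
(1-r^2)\mathbf E|U|^2=(1-r^2+b^2)C_0-2b(1-r\rho)\sum_{k\ge1}r^{k-1}C_k.
$$

Now use $(1-r\rho)\sum_{k\ge1}r^{k-1}\rho^k=\rho$ and $1-r^2+b^2-2b\rho=\tau^2$ to obtain (7). Under the last hypothesis, $W$ has conditional mean zero given $y$, while $U$ is a function of $y$. □

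**Proposition 1.** *Suppose $b\le\tau$ and $v\le D$. Then*

$$
\mathit{Error}(\lambda,B_{r,\alpha})\le\frac{\tau^2v+b^2(D-v)}{1-r^2}\quad\text{for }\lambda\in\mathcal P(\rho,v),
$$

$$
\mathit{Error}(\lambda,B_{r,\alpha})\le\frac{2D\tau^2}{1-r^2}\quad\text{for }\lambda\in\mathcal S(\rho).
$$

**Proof.** Each $C_k$ is the autocovariance at lag $k$ plus $|\mu-u|^2$, so persistence implies $C_k\ge\rho^kC_0$. The right-hand side of (7) is then at most $\tau^2C_0+b^2(D-C_0)$, which is nondecreasing in $C_0$.

For the first bound take $y_t=\theta_{t+1}$. Then $U$ and $W$ are orthogonal, and $\mathbf E|p_0-\sigma_0|^2\le\mathbf E|p_0-\theta_1|^2$ by Jensen's inequality. For the second take $y_t=\sigma_t$, and use $|W-U|^2\le2|U|^2+2|W|^2$. □

## 5. Least favourable principals

To match Proposition 1 we need principals on which no algorithm improves on decay. We first build them with a continuum of states, and then pass to finite HMMs.

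**Definition 4** (*Drift Model*). A $\rho$-*drift model* is a Markov kernel $K(y,x,\cdot)$ from $\Delta\times O$ to the interior of $\Delta$, weakly continuous in $y$, such that

$$
\sum_{x\in O}y_x\int y'\,K(y,x,dy')=u+\rho(y-u). \tag{8}
$$

It runs by drawing $X_{t+1}$ from $y_t$, and then $y_{t+1}$ from $K(y_t,X_{t+1},\cdot)$. It is *passive* if $K$ does not depend on $x$. We put

$$
g_L(y)=\min_p\ \mathbf E\big[\,|p(X_1\cdots X_L)-y_L|^2\ \big|\ y_0=y\,\big].
$$

Thus $g_L$ is the least error of an observer who was shown the true state $L$ steps ago.

### *A kernel that discounts Dirichlet parameters*

Part (i) of the next lemma rests on the subordinator description of the Poisson–Dirichlet distributions due to Pitman and Yor [19]. Apart from the added constant $c$, it is a case of Pitman's coagulation identity [18]. We include the short proof.

**Lemma 2.** *For $N,c>0$ and $0<r<1$ there is a Markov kernel $K_{N,r,c}$ on $\Delta$ with the following properties.*

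1. *It maps $\mathrm{Dir}(a)$ to $\mathrm{Dir}\big((ra_o+c)_o\big)$ whenever $\sum_oa_o=N$.*
2. *The law $K_{N,r,c}(y,\cdot)$ has mean $u+\frac{rN}{rN+dc}(y-u)$.*
3. *This law is weakly continuous in $y$, and has a density that is positive on the interior of $\Delta$.*

We refer to these properties as (i)–(iii).

**Proof.** Let $Z$ be the tempered stable subordinator, that is, the increasing Lévy process with

$$
\mathbf E\exp(-\xi Z(t))=\exp\big(-t\,((1+\xi)^r-1)\big).
$$

Take $G\sim\Gamma(N)$ and $H_o\sim\Gamma(c)$ for $o\in O$, independent of each other and of $Z$. Given $y$, cut $[0,G]$ into consecutive intervals of lengths $Gy_o$, and let $Z_o$ be the increments of $Z$ over them. The kernel outputs the normalisation $y'$ of the vector $(Z_o+H_o)_o$.

If $y\sim\mathrm{Dir}(a)$ with $\sum a_o=N$, the lengths $Gy_o$ are independent with laws $\Gamma(a_o)$. Hence

$$
\mathbf E\exp\Big(-\sum_o\xi_oZ_o\Big)=\prod_o\mathbf E\exp\big(-Gy_o((1+\xi_o)^r-1)\big)=\prod_o(1+\xi_o)^{-ra_o}.
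$$

The variables $Z_o+H_o$ are therefore independent with laws $\Gamma(ra_o+c)$, which proves (i).

Now fix $y$. Exchangeability of the increments of $Z$ gives $\mathbf E[Z_o\mid G,Z(G)]=y_oZ(G)$. Likewise $\mathbf E[H_o\mid H]=H/d$, where $H=\sum H_o$. By the computation above $Z(G)\sim\Gamma(rN)$, independently of $H\sim\Gamma(dc)$. So $Z(G)/(Z(G)+H)$ has mean $rN/(rN+dc)$, and (ii) follows.

Since $Z$ has no fixed discontinuities, $y'$ is almost surely continuous at any fixed $y$. Given $G$ and $Z$, the vector $(Z_o+H_o)_o$ has a density that is positive on a translate of the open positive orthant. Every ray through the interior of $\Delta$ eventually enters that translate. This proves (iii). □

Returning to $(r,\alpha)$ and the numbers (4), define

$$
E_{r,\alpha}=\frac{D\,b\,\tau^2}{\rho\,(\tau^2+b^2)},\qquad V_{r,\alpha}=\frac{D\,b\,(1-r\rho)}{\rho\,(\tau^2+b^2)}. \tag{9}
$$

Substituting $r=\rho-b$ shows that $(E_{r,\alpha},V_{r,\alpha})$ is the unique solution of the linear system

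$$
(1-r^2)E=\tau^2V+b^2(D-V),\qquad rE=b(D-V). \tag{10}
$$

In particular $V_{r,\alpha}\le D$.

**Proposition 2.** *Let $r>0$ and $M=r/b$. Then $K=K_{M+1,\,r,\,M(1-\rho)/d}$ is a passive $\rho$-drift model with a unique stationary law $\pi$. In its stationary run, $y_t$ has spread $V_{r,\alpha}$, its conditional law given $X_{\le t}$ is $\mathrm{Dir}(Mp_t)$, and*

$$
\mathbf E|p_t-y_t|^2=E_{r,\alpha}=\lim_{L\to\infty}\int g_L\,d\pi .
$$

**Proof.** With $N=M+1$ and $c=M(1-\rho)/d$ we have $rN=M\rho$ and $rN+dc=M$. So $K$ is a passive $\rho$-drift model by Lemma 2. Every stationary law is equivalent to Lebesgue measure, by (iii). If there were two, the positive and negative parts of their difference would be invariant and mutually singular, which is impossible.

Consider the Markov chain that draws $X_{t+1}$ from $p_t$ and updates $p_t$ by the recursion (5). It is weakly continuous on the compact set where all $p_o\ge(1-\rho)/d$, so it has a stationary law. Draw $p_0$ from that law and $y_0$ from $\mathrm{Dir}(Mp_0)$. Then run the drift model, updating $p_t$ by (5).

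We claim that $y_t\sim\mathrm{Dir}(Mp_t)$ given $p_0,X_1,\dots,X_t$. If this holds at time $t$, then after observing $X_{t+1}$ the law of $y_t$ is $\mathrm{Dir}(Mp_t+X_{t+1})$, whose parameters sum to $N$. By (i), the law of $y_{t+1}$ is Dirichlet with parameter

$$
r(Mp_t+X_{t+1})+M(1-\rho)u=Mp_{t+1}.
$$

This proves the claim.

It follows that $X_{t+1}$ has conditional law $p_t$, so $(p_t)$ is the stationary chain above. Hence the Markov chain $(p_t,y_t)$ is stationary, and the run extends to all integer times. Iterating the recursion shows that $p_t$ is the series in (5). Applying the claim from ever earlier starting times gives $y_t\sim\mathrm{Dir}(Mp_t)$ given $X_{\le t}$.

By (8) we have $C_k=\rho^kC_0$. So Lemma 1 and (2) say that $E=\mathbf E|p_t-y_t|^2$ and $V=C_0$ solve (10), and they are given by (9).

For the limit we use the theorem of Blackwell and Dubins [1]. It states that if one law on $O^{\mathbb N}$ is absolutely continuous with respect to another, then the difference of their predictions tends to zero, almost surely under the first.

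Condition on $y_0$ and $X_{\le1}$. The outcomes $X_2,X_3,\dots$ are then generated from $y_1\sim K(y_0,\cdot)$. By (iii), their law is absolutely continuous with respect to the law generated from $y_1\sim\mathrm{Dir}(Mp_1)$. The predictions of the first law are $\mathbf E[y_L\mid y_0,X_1,\dots,X_L]$, and those of the second are $p_L$. Bounded convergence now gives $\int g_L\,d\pi\to E_{r,\alpha}$. □

### *Passing to finitely many states*

**Lemma 3.** *For every $\rho$-drift model there are a stationary law $\pi$ and ergodic HMMs $\lambda_n\in\mathcal S(\rho)$ such that:*

- *(a) the finite-dimensional laws of $(X_t,\sigma_t)$ under $\lambda_n$ converge weakly to those of the stationary run $(X_t,y_t)$;*
- *(b) $\liminf_n\,\inf_{\ell,p}\mathit{Error}_\ell(\lambda_n,p)\ge\int g_L\,d\pi$ for every $L$.*

*If the model is passive and $\pi$ has spread $v>0$, we can also require $\lambda_n\in\mathcal P(\rho,v)$.*

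**Proof.** For $n\ge d$, define $K_n$ by drawing $y'$ from $K$ and replacing it by the empirical distribution of $n$ independent samples from $y'$. This preserves (8). By the uniform convergence of Bernstein polynomials, $K_nf\to Kf$ uniformly for every continuous $f$.

Under $K_n$ the chain $(y_t)$ lives on a finite grid, with all transition probabilities positive. Let $\pi_n$ be its stationary law. We pass to a subsequence along which $\pi_n$ converges weakly. The limit $\pi$ is stationary for $K$. By (8), each stationary chain has mean $u$ and autocorrelation exactly $\rho^k$.

In general, let $\lambda_n$ have state $q_t=(X_t,y_t)$ and emit the first component. Then $\sigma_t=y_t$. Every state leads to every state in two steps, through an interior grid point, so $\lambda_n$ is ergodic.

In the passive case with $v>0$, take instead $q_t=(y_{t-1},y_t)$ and $\theta_t=u+s_n(y_{t-1}-u)$. Here $s_n\le1$ is the largest factor for which the spread of $\theta_t$ is at most $v$, so that $s_n\to1$. This HMM is also ergodic. It has $\sigma_t=\theta_{t+1}$, and it lies in both classes.

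Let $T_xf(y)=y_x\int f(y')\,K(y,x,dy')$. These operators preserve continuity. Their counterparts for $\lambda_n$ have supremum norm at most one, and converge to them uniformly on each continuous $f$. The same therefore holds for finite compositions, interleaved with multiplications by continuous functions. This proves (a). It also shows that the probability $P_n(h\mid y)$ of a word $h$, given $y_0=y$, converges uniformly to its continuous counterpart for $K$.

For (b), shift time so that the history ends at time $L$, and reveal $y_0$ and all of $X_{\le L}$ to the algorithm. Given $y_0$, the outcomes $X_{\le0}$ are irrelevant. The least possible error is then

$$
\mathbf E|\sigma_L|^2-\int\sum_{h\in O^L}\frac{\big|(P_n(ho\mid y))_{o\in O}\big|^2}{\sum_oP_n(ho\mid y)}\;\pi_n(dy).
$$

The function $z\mapsto|z|^2/\sum z_o$, with value $0$ at the origin, is continuous on the nonnegative orthant. So this expression converges to $\int g_L\,d\pi$. □

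## 6. Optimality of exponential decay

**Theorem 1** (*Bounded Spread*). *Let $0\le r<1$ and $\alpha>0$, and suppose that the numbers (4) satisfy $b\le\tau$. Let $\mathcal C=\mathcal P(\rho,V_{r,\alpha})$.*

- *(a) $\mathit{Error}(\lambda,B_{r,\alpha})\le E_{r,\alpha}$ for every $\lambda\in\mathcal C$.*
- *(b) For every $\varepsilon>0$ there is $\lambda\in\mathcal C$ such that $\mathit{Error}_\ell(\lambda,p)\ge E_{r,\alpha}-\varepsilon$ for all algorithms $p$ and all $\ell$.*
- *(c) If an algorithm with fading memory has error at most $E_{r,\alpha}$ throughout $\mathcal C$, its steady-state rule is (5).*

**Proof.** Part (a) follows from Proposition 1 and (10).

Suppose $r>0$. Part (b) follows by applying Lemma 3 to the model of Proposition 2. For (c), let $f$ be the steady-state rule of the algorithm. It is a uniform limit of functions of finitely many outcomes. So by Lemma 3(a) its errors on the $\lambda_n$ converge to its error on the drift model, which is

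$$
\mathbf E|f-y_0|^2=E_{r,\alpha}+\mathbf E|f-p_0|^2 .
$$

Thus $f=p_0$ almost surely. Every word has positive probability and both functions are continuous, so they agree everywhere.

Suppose $r=0$. Then $b=\rho$, $V_{r,\alpha}=D$ and $E_{r,\alpha}=D\tau^2$. Let $(X_t)$ be the Markov chain on $O$ in which $X_{t+1}$ has law $p_t=u+\rho(X_t-u)$. The HMM with state $(X_t,X_{t+1})$ that emits its first component lies in $\mathcal C$, and has $\sigma_t=X_{t+1}$. Any function $f$ of $X_{\le0}$ has error $D\tau^2+\mathbf E|f-p_0|^2$ on it. Every word again has positive probability, so (b) and (c) follow. □

In (b) the principal is chosen before the algorithm. The bound therefore applies to the exact Bayesian filter of the true HMM, and to every method that learns the HMM from data.

**Example 2.** The rule of [5] has $d=2$ and $\alpha=1$, so that

$$
b=\frac{1-r}{3-2r},\qquad 1-\rho=\frac{2(1-r)^2}{3-2r}.
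$$

Then $b^2\le1-\rho\le\tau^2$. For every decay factor, this rule is therefore exactly minimax over the class $\mathcal P(\rho,V_{r,1})$. □

We now remove the bound on the spread, so that persistence is the only assumption.

**Theorem 2** (*Minimax Optimality*). *Let $0<\rho<1$ and $\tau=\sqrt{1-\rho^2}$, and put*

$$
\big(r,\ \alpha,\ E^*(\rho)\big)=
\begin{cases}
\Big(\rho-\tau,\ \ \dfrac1{d(1+\rho+\tau)},\ \ \dfrac{D\tau}{2\rho}\Big)&\text{if }\rho\ge1/\sqrt2,\\[3mm]
\Big(0,\ \ \dfrac{1-\rho}{d\rho},\ \ D\tau^2\Big)&\text{if }\rho\le1/\sqrt2.
\end{cases} \tag{11}
$$

*Then, with $p$ ranging over all trust algorithms,*

$$
\sup_{\lambda\in\mathcal P(\rho)}\mathit{Error}(\lambda,B_{r,\alpha})
=\inf_p\sup_{\lambda\in\mathcal P(\rho)}\mathit{Error}(\lambda,p)
=\sup_{\lambda\in\mathcal P(\rho)}\inf_p\mathit{Error}(\lambda,p)=E^*(\rho).
$$

*Every minimax algorithm with fading memory has the same steady-state rule as $B_{r,\alpha}$.*

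**Proof.** Put $b=\min(\rho,\tau)$, so that $r=\rho-b$. Solving (4) for $\alpha$ gives $d\alpha=(1-\rho)/(b(1-r))$. This is the value in (11), because $\tau(1-\rho+\tau)=(1-\rho)(1+\rho+\tau)$.

In the first case $1-r^2=2\rho\tau$, and in the second $1-r^2=1$. In both cases, therefore,

$$
E^*(\rho)=\frac{D\tau^2}{1-r^2}=E_{r,\alpha}.
$$

Proposition 1 with $v=D$ gives the upper bound on all of $\mathcal P(\rho)$. Theorem 1(b) and (c) concern a subclass of $\mathcal P(\rho)$, and so give the lower bound and uniqueness. □

For two outcomes, some values are as follows.

| $\rho$ | decay $r$ | prior count $\alpha$ | error $E^*(\rho)$ |
|---|---|---|---|
| 0.9 | 0.464 | 0.214 | 0.0605 |
| 0.99 | 0.849 | 0.235 | 0.0178 |
| 0.999 | 0.954 | 0.245 | 0.0056 |

For $\rho\le1/\sqrt2$ the optimal rule remembers only the last outcome. As $\rho\to1$ the optimal prior count for two outcomes tends to $1/4$.

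### *Histories of fixed length*

The problem can also be solved exactly before the steady state is reached, if principals need only be stationary to second order. Let $\mathcal W_\ell(\rho)$ consist of the random sequences $y_0,\dots,y_\ell$ in $\Delta$ for which

$$
C_k=\mathbf E\langle y_t-u,y_{t+k}-u\rangle
$$

does not depend on $t$ and satisfies $C_k\ge\rho^kC_0$. Given the sequence, the outcomes $X_{t+1}\sim y_t$ are drawn independently.

For $v\in[0,D]$, start from $E_0=v$ and $p_0=u$, and define

$$
\begin{aligned}
\kappa_t&=\frac{E_t}{E_t+D-v},\qquad F_t=\kappa_t(D-v),\qquad E_{t+1}=\tau^2v+\rho^2F_t,\\
p_{t+1}&=u+\rho(1-\kappa_t)(p_t-u)+\rho\kappa_t(X_{t+1}-u).
\end{aligned} \tag{12}
$$

This is Kalman's recursion [13]. It is the decay rule (5) with a factor that depends on time.

**Theorem 3** (*Finite Histories*). *Let $\ell\ge1$ and $0<\rho<1$. Then, with $p$ ranging over all trust algorithms,*

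$$
\inf_p\ \sup_{\mathcal W_\ell(\rho)}\ \mathbf E|p(X_1\cdots X_\ell)-y_\ell|^2=\max_{0\le v\le D}E_\ell(v).
$$

*The infimum is attained by (12) at a maximising $v$.*

**Proof.** Consider the linear rules $u+\sum_{j=1}^\ell w_j(X_{\ell+1-j}-u)$. Let $f(w,v)$ be their error when $C_k=\rho^kv$. This function is affine in $v$, and it is a strictly convex quadratic in $w$. The covariances are those of an autoregression in white noise of variance $D-v$. So the minimiser in $w$ is the rule (12), with value $E_\ell(v)$.

Fix a maximising $v$, which is necessarily positive. By the minimax theorem and the uniqueness of the minimiser, its weights satisfy $f(w,v')\le E_\ell(v)$ for all $v'\in[0,D]$.

These weights are nonnegative and sum to at most one. By induction $F_t\le E_t\le v$, and so $F_t\le E_{t+1}$. The weight of $X_t$ is $\rho F_{t-1}/E_t\le1$ times that of $X_{t+1}$, so $w_j$ is nonincreasing in $j$. For a general member of $\mathcal W_\ell(\rho)$ and $k\ge1$, the coefficient of $C_k$ in the error is therefore

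$$
-2w_k+2\sum_jw_jw_{j+k}\le0.
$$

Hence the error is at most $f(w,C_0)\le E_\ell(v)$.

For the lower bound, if $v=D$ take $y_t=X_{t+1}$ with the Markov chain on $O$ from the proof of Theorem 1. Otherwise put $M_t=(D-v)/E_t$, and draw $y_0\sim\mathrm{Dir}(M_0u)$. Move from $y_t$ to $y_{t+1}$ by the kernel of Lemma 2 with

$$
N=M_t+1,\qquad r=\frac{\rho M_{t+1}}{M_t+1}=\frac{\rho F_t}{E_{t+1}}<1,\qquad c=\frac{(1-\rho)M_{t+1}}d.
$$

Each step has conditional mean $u+\rho(y_t-u)$. Since $\kappa_t=1/(M_t+1)$, the induction of Proposition 2 shows that $y_t\sim\mathrm{Dir}(M_tp_t)$ given $X_1,\dots,X_t$.

Let $v_t$ be the spread of $y_t$, and suppose $v_s=v$ for all $s<t$. Then $X_1,\dots,X_t$ have the covariances for which (12) is an orthogonal projection, so $\mathbf E|p_t-u|^2=v-E_t$. By (2),

$$
v_t-\frac{D-v_t}{M_t}=\mathbf E|p_t-u|^2=v-\frac{D-v}{M_t},
$$

and hence $v_t=v$. So the sequence lies in $\mathcal W_\ell(\rho)$. On it, $p_\ell$ is the conditional mean of $y_\ell$, and has error $(D-v)/M_\ell=E_\ell(v)$. □

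As $\rho\to1$, the value tends to $\max_v\big(1/v+\ell/(D-v)\big)^{-1}=D/(1+\sqrt\ell)^2$. This is the minimax error of [10,21] for a principal that does not change.

### *Unknown persistence*

Standard aggregation removes the need to know $\rho$. The averaging over starting times used below also appears in [8].

**Corollary 1.** *There is a single algorithm $\hat p$ such that, for all $0<\rho<1$, $\lambda\in\mathcal P(\rho)$ and $\ell\ge2$,*

$$
\mathit{Error}_\ell(\lambda,\hat p)\le E^*(\rho)+C\,\frac{\log\ell}\ell ,
$$

*where $C$ depends only on $d$.*

**Proof.** Take as experts the recursions (5) with $r,b\ge0$, $r+b\le1$ and $p_0\in\Delta$, all these numbers being multiples of $\ell^{-2}$. There are $\ell^{O(d)}$ experts. On every sequence, one of them follows the steady-state rule of Theorem 2 to within $O(1/\ell)$ at times $0,\dots,\ell$.

The function $p\mapsto\exp(-|p-X|^2/2)$ is concave on $\Delta$. So the exponentially weighted average of the experts has total loss at most that of the best expert plus twice the logarithm of their number [3, Section 3.3]. Let $f_j$ be its forecast after $j$ outcomes. Let $\hat p$ be the average, over $0\le j\le\ell$, of $f_j$ applied to the last $j$ outcomes. By convexity and stationarity,

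$$
\mathbf E|\hat p-X_{\ell+1}|^2\le\mathbf E|p_\ell-X_{\ell+1}|^2+O(\log\ell/\ell).
$$

Subtracting $\mathbf E|\sigma_\ell-X_{\ell+1}|^2$ from both sides turns these losses into the errors (6). □

## 7. Strategic principals

A strategic principal may let its next state depend on the outcome it has just produced. It can be written as an HMM by recording that outcome in the state. Then $\theta_t$ is just $X_t$, and the principal's reliability is described by $\sigma_t$. The appropriate class is therefore $\mathcal S(\rho)$.

Such a principal can correlate the two terms of Lemma 1, by becoming slightly less reliable after each success and slightly more reliable after each failure. For linear Gaussian systems, the effect of such correlation can be read off Kalman's equations. We show that it doubles the minimax error here as $\rho\to1$, and that the same decay rule remains asymptotically optimal.

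**Theorem 4** (*Cost of Strategic Behaviour*). *The rule of Theorem 2 has error at most $2E^*(\rho)$ on every $\lambda\in\mathcal S(\rho)$. For two outcomes,*

$$
\lim_{\rho\to1}\ \frac1{E^*(\rho)}\,\sup_{\lambda\in\mathcal S(\rho)}\inf_p\mathit{Error}(\lambda,p)=2 .
$$

**Proof.** The upper bound is Proposition 1. For the lower bound, identify a distribution with its success probability, so that $X_t\in\{0,1\}$ and $E^*(\rho)=\tau/(8\rho)$. Fix $0<\eta<1/40$ and $T>0$, and let $\tau\to0$.

*The principal.* Let $\chi:[0,1]\to[0,1]$ be continuous, equal to $1$ on $[2\eta,1-2\eta]$ and to $0$ outside $(\eta,1-\eta)$. Let $\zeta$ be independent noise with density

$$
\varphi(z)=\frac1{\eta\tau}\cos^2\frac{\pi z}{2\eta\tau}\qquad\text{on }[-\eta\tau,\eta\tau].
$$

It has mean zero, variance at most $\eta^2\tau^2$, and Fisher information $I\le10/(\eta\tau)^2$. After outcome $X$, the principal moves from $y$ to

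$$
y'=\begin{cases}\tfrac12+\rho(y-\tfrac12)-\tau(X-y)+\zeta&\text{with probability }\chi(y),\\[1mm] \tfrac12+\rho(y-\tfrac12)+\tau(X-y)&\text{otherwise.}\end{cases}
$$

For small $\tau$, each step has length at most $2\tau<\eta$. The second branch equals $(1-\rho)/2+(\rho-\tau)y+\tau X$. So $y'\in(0,1)$ in both branches, and this is a $\rho$-drift model.

The spread $v$ of any stationary law $\pi$ satisfies

$$
v\le\rho^2v+\tau^2(\tfrac14-v)+\eta^2\tau^2,
$$

so $v\le1/8+\eta^2/2$. As $\int y(1-y)\,d\pi=1/4-v$, we obtain

$$
\int_{[3\eta,\,1-3\eta]}\big(y(1-y)-\eta\big)\,d\pi\ \ge\ \tfrac18-5\eta. \tag{13}
$$

*Localisation.* Fix $y_0\in[3\eta,1-3\eta]$. Put $J=[y_0-\eta,y_0+\eta]$ and $L=\lceil T/\tau\rceil$, and let

$$
\nu=\min_{y\in J}y(1-y)\ \ge\ y_0(1-y_0)-\eta.
$$

The increments of $y_t$ are at most $2\tau$ in size, and their conditional means are at most $\tau^2$ in size. By Azuma's inequality, the probability of leaving the interior of $J$ by time $L$ is $\exp(-\Omega(1/\tau))=o(\tau)$, uniformly in $y_0$.

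Let $\psi$ map each real number to the nearest point of $J$, and put $a=\rho+\tau$. Consider the auxiliary process with $z_0=y_0$ and

$$
X_t\sim\psi(z_{t-1}),\qquad z_t=az_{t-1}+\tfrac{1-\rho}2-\tau X_t+\zeta_t .
$$

It agrees with the principal until it leaves $J$. So $g_L(y_0)$ differs by $o(\tau)$ from the least error in estimating $\psi(z_L)$ from $X_1,\dots,X_L$ in the auxiliary process.

*The information bound.* We use the argument of the van Trees inequality [7]. Let $f$ be the joint density of $\zeta_1,\dots,\zeta_L$ and $X_1,\dots,X_L$. It is Lipschitz in $\zeta$ and vanishes on the boundary of the cube $[-\eta\tau,\eta\tau]^L$.

Let $\partial$ denote the derivative in $\zeta$ in the direction $(a^{-1},\dots,a^{-L})$, with the outcomes held fixed. With $w=a^2-1=2\rho\tau$, the recursion gives

$$
\partial z_t=\frac{a^t-a^{-t}}w .
$$

For any algorithm $p$, integration by parts yields

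$$
\mathbf E\big[(p-\psi(z_L))\,\partial\log f\big]=\mathbf E[\psi'(z_L)]\,\partial z_L=(1-o(1))\,\partial z_L .
$$

Moreover

$$
\partial\log f=\sum_{t=1}^La^{-t}\frac{\varphi'(\zeta_t)}{\varphi(\zeta_t)}+\sum_{t=0}^{L-1}\frac{X_{t+1}-\psi(z_t)}{\psi(z_t)(1-\psi(z_t))}\,\psi'(z_t)\,\partial z_t .
$$

These terms are martingale differences when ordered by $X_1,\zeta_1,X_2,\zeta_2,\dots$. Hence

$$
\mathbf E(\partial\log f)^2\le\frac Iw+\frac{a^{2L}}{w^3\nu}.
$$

By the Cauchy–Schwarz inequality,

$$
\mathbf E(p-\psi(z_L))^2\ \ge\ (1-o(1))\;w\nu\;\frac{(1-a^{-2L})^2}{1+Iw^2\nu\,a^{-2L}} .
$$

Here $Iw^2\nu\le10/\eta^2$ and $a^{2L}\to e^{2T}$. Integrating over $y_0$ and using (13),

$$
\int g_L\,d\pi\ \ge\ 2\tau\Big(\frac18-5\eta\Big)\frac{(1-e^{-2T})^2}{1+10\,\eta^{-2}e^{-2T}}-o(\tau).
$$

This holds for every stationary law, so Lemma 3 transfers it to finite ergodic HMMs in $\mathcal S(\rho)$. Divide by $E^*(\rho)$ and let $\tau\to0$, then $T\to\infty$, and finally $\eta\to0$. □

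## 8. Conclusion

We have identified a setting in which exponential decay cannot be improved. If all that is known of an HMM principal is that it is $\rho$-persistent, then the decay rule (11) has the smallest possible worst-case mean squared error in the steady state. Learning the HMM, or even being told it, does not lower that guarantee. The decay factor and the prior are both determined by $\rho$.

The relevant property is the persistence of the outcome distribution, which differs from the stability of the state studied in [5]. The least favourable principal of Proposition 2 changes state at every step.

These are worst-case results over classes with arbitrarily many states. They do not say that decay is best for each principal. When a few well-separated states alternate rarely, nonlinear filters are known to be very accurate [15], and HMM-based methods keep their appeal.

Three questions remain open here: the exact minimax error when the number of states is bounded, the exact value for strategic principals at fixed $\rho$, and the analogue of Theorem 2 for logarithmic loss.
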